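# A Simple Approximation Algorithm for the Disjoint 2-Catalog Segmentation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the disjoint 2-catalog segmentation problem, in which $2r$ items are split into catalogs of sizes $r+k$ and $r-k$. We give a polynomial-time randomized algorithm whose expected performance ratio is at least $0.707$ for $k=0$, and at least $\max\{0.7(1-k/r),\,7/12\}$ for all $0\le k<r$. This implies the guarantees of Zhou and Zhang, including their ratio $0.699$ for $k=0$, and does not require $r$ to be large. The proof consists of one inequality about sorting and three elementary Gaussian expectations.

**Keywords** disjoint 2-catalog segmentation; approximation algorithm; semidefinite programming

## 1 Introduction

In the 2-catalog segmentation problem of Kleinberg, Papadimitriou and Raghavan [1], each customer likes some of the items in a given set. We choose two catalogs of prescribed sizes and send one to each customer, so as to maximize the total number of liked items that the customers see. In the disjoint version the catalogs partition the items. For equal sizes, Dodis, Guruswami and Khanna [2] obtained the ratio $0.65$ by semidefinite programming. Zhou and Zhang [3] allowed the sizes $r\pm k$. For large $r$ they obtained a ratio that falls from $0.699$ at $k=0$ to about $0.52$ at $k=0.2r$. Larger ratios are known for equal sizes, for instance $0.73$ by Xu, Ye and Zhang [4]. Our aim is a short proof of the result of [3], not a record for $k=0$.

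The proof in [3] follows the Max-Bisection analyses of Frieze and Jerrum [5] and Ye [6]. It perturbs the semidefinite solution, rounds all vertices, and then repairs the catalog sizes. The value and the balance of the rounded solution are estimated by minimizing two arcsine expressions numerically. The two estimates are then combined in an auxiliary random variable with a further parameter.

In this paper we round only the customers and then choose the catalogs optimally by sorting. The sorted solution can be compared with any real vector indexed by the items, at a price for leaving $[-1,1]$ and for having the wrong sum. We compare it with the *unrounded* Gaussian projections, whose sum is controlled directly by the relaxation. Linearity of expectation then finishes the proof. No perturbation, arcsine formula, numerical minimization or repair step is needed.

Several ingredients are borrowed. The relaxation is that of [2, 3], and hyperplane rounding is due to Goemans and Williamson [7]. Greedy selection of vertices appears in the repair steps of [3, 5]. The identity in Lemma 2(1) and the truncation of Gaussian projections are familiar from proofs of Grothendieck's inequality; see Alon and Naor [8]. Truncated projections were used for Max-Bisection by Feige and Langberg [9]. What we add is the comparison in Lemma 1 and its application to unrounded projections.

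## 2 The disjoint 2-catalog segmentation problem

An instance consists of a bipartite graph $G=(X,Y,E)$ with $|X|=2r$, and an integer $0\le k<r$. The items form $X$ and the customers form $Y$. We seek partitions $X=X_1\cup X_2$ and $Y=Y_1\cup Y_2$, with $|X_1|=r+k$ and $|X_2|=r-k$, that maximize the number of edges joining $X_1$ to $Y_1$ or $X_2$ to $Y_2$.

Put $\varepsilon=k/r$ and $m=|E|\ge1$, and let $d_i$ be the degree of $i\in X$. Giving the sign $+1$ to the vertices of $X_1\cup Y_1$ and $-1$ to the others, we obtain the problem (P):

$$
\max\ \ \omega(x,y)=\frac12\sum_{ij\in E}(1+x_iy_j)\qquad\text{s.t.}\quad \sum_{i\in X}x_i=2k,\quad x_i,y_j\in\{-1,1\}.
$$

Its optimal value $\omega^*$ is at most $m$. Replacing signs by unit vectors in $\mathbb R^n$, where $n=|X|+|Y|$, gives the semidefinite program (SDP):

$$
\max\ \ \frac12\sum_{ij\in E}(1+v_i^Tw_j)\qquad\text{s.t.}\quad \Big\|\sum_{i\in X}v_i\Big\|^2=4k^2,\quad \|v_i\|=\|w_j\|=1.
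$$

Its optimal value $\omega^*_{SDP}$ is at least $\omega^*$, so an optimal solution satisfies

$$
\sum_{ij\in E}v_i^Tw_j\ \ge\ 2\omega^*-m. \tag{1}
$$

## 3 Algorithm

**Step 1.** Compute an optimal solution $(v_i),(w_j)$ of (SDP).

**Step 2.** Draw $u\sim N(0,I_n)$, and replace $u$ by $-u$ if $u^T\sum_i v_i<0$. Set $y_j=\operatorname{sgn}(u^Tw_j)$ for $j\in Y$.

**Step 3.** For $i\in X$ let $h_i=\sum_{j:\,ij\in E}y_j$. Set $x_i=1$ for the $r+k$ items with the largest $h_i$, breaking ties arbitrarily, and set $x_i=-1$ for the rest.

**Step 4.** Run Step 3 again with all $y_j=1$, and return the better of the two solutions.

**Remark 1.** Step 4 matters only for very unequal catalogs. Steps 1–3 alone beat every ratio in the range $\varepsilon\le0.2$ tabulated in [3] (see Section 5 for two misprinted entries).

## 4 Analysis of the algorithm

We write $t_+=\max\{t,0\}$. The first lemma is deterministic.

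**Lemma 1.** *Let $y\in\{-1,1\}^Y$ be arbitrary, let $h$ and $x$ be given by Step 3, and let $\omega=\omega(x,y)$. For every $z\in\mathbb R^X$, with $e_i=(|z_i|-1)_+$,*

$$
2\omega-m\ \ge\ \sum_i z_ih_i-\sum_i d_ie_i-\frac{\omega}{r-k}\Big(\sum_i e_i+\Big|\sum_i z_i-2k\Big|\Big).
$$

**Proof.** Let $\lambda$ be the $(r+k)$-th largest of the $h_i$, so that $x_i(h_i-\lambda)=|h_i-\lambda|$ for every $i$. Since $|h_i|\le d_i$,

$$
(z_i-x_i)(h_i-\lambda)\ \le\ (|z_i|-1)\,|h_i-\lambda|\ \le\ e_i\,(d_i+|\lambda|).
$$

Sum over $i$, using $\sum_i x_ih_i=2\omega-m$ and $\sum_i x_i=2k$. This gives the lemma with $|\lambda|$ in place of $\omega/(r-k)$.

It remains to show that $|\lambda|\le\omega/(r-k)$. We have $x_ih_i\ge|\lambda|$ on all of $X_1$ if $\lambda\ge0$, and on all of $X_2$ if $\lambda<0$. Both sets have at least $r-k$ elements, so

$$
\omega=\sum_i\frac{d_i+x_ih_i}{2}\ \ge\ \sum_i(x_ih_i)_+\ \ge\ (r-k)|\lambda|. \qquad\square
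$$

We apply Lemma 1 to the vector

$$
z_i=\tfrac23\,u^Tv_i\qquad(i\in X).
$$

Let $\xi\sim N(0,4/9)$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define

$$
a=\mathbb E|\xi|=\tfrac23\sqrt{2/\pi}=0.5319\ldots,
$$

$$
b=\mathbb E(|\xi|-1)_+=\tfrac43\varphi(\tfrac32)-2\big(1-\Phi(\tfrac32)\big)=0.03907\ldots,
$$

where we used the table values $\varphi(\frac32)=0.129517\ldots$ and $1-\Phi(\frac32)=0.066807\ldots$. Thus

$$
\kappa:=1-a+3b<0.5854 .
$$

**Lemma 2.** *For $u$ and $y$ as in Step 2, and all $i\in X$ and $j\in Y$,*

*(1) $\mathbb E[z_iy_j]=a\,v_i^Tw_j$,*

*(2) $\mathbb E[e_i]=b$,*

*(3) $\mathbb E\big|\sum_i z_i-2k\big|=2k(1-a+2b)$.*

**Proof.** Negating $u$ changes neither $z_iy_j$ nor $|z_i|$, so in (1) and (2) we may take $u\sim N(0,I_n)$.

(1) Write $v_i=(v_i^Tw_j)w_j+v'$ with $v'\perp w_j$. Then $u^Tv'$ has mean zero and is independent of $y_j$, while $\frac23(u^Tw_j)y_j$ is distributed as $|\xi|$.

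(2) The variable $z_i$ is distributed as $\xi$.

(3) By Step 2 and the constraint $\|\sum_i v_i\|=2k$, the sum $\sum_i z_i$ is distributed as $2k|\xi|$. Apply the identity $|t-1|=1-t+2(t-1)_+$ with $t=|\xi|$. $\square$

**Theorem 3.** *For all integers $0\le k<r$, the algorithm returns a feasible solution of (P) whose expected value is at least $\rho(\varepsilon)\,\omega^*$, where*

$$
\rho(\varepsilon)=\max\Big\{0.707-0.586\,\frac{\varepsilon}{1-\varepsilon},\ \ \frac{1+\varepsilon}{2}\Big\}.
$$

**Proof.** Let $\omega$ be the value produced by Steps 1–3. In the last term of Lemma 1, replace $\omega$ by its upper bound $\omega^*$, and take expectations. Since $\sum_i z_ih_i=\sum_{ij\in E}z_iy_j$, Lemma 2 and inequality (1) give

$$
2\,\mathbb E[\omega]-m\ \ge\ a(2\omega^*-m)-bm-2\omega^*\,\frac{rb+k(1-a+2b)}{r-k}.
$$

The last fraction equals $b+\kappa\varepsilon/(1-\varepsilon)$. Using $1-a-b>0$ and $m\ge\omega^*$, we obtain

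$$
\mathbb E[\omega]\ \ge\ \frac{1-a-b}{2}\,m+\Big(a-b-\frac{\kappa\varepsilon}{1-\varepsilon}\Big)\omega^*\ \ge\ \Big(1-\frac\kappa2-\frac{\kappa\varepsilon}{1-\varepsilon}\Big)\omega^*.
$$

This gives the first bound, as $\kappa<0.5854$.

In Step 4 we have $h_i=d_i$. The value of that solution is the sum of the $r+k$ largest of the $2r$ degrees, which is at least $(1+\varepsilon)m/2\ge(1+\varepsilon)\omega^*/2$. $\square$

**Remark 2.** It suffices to solve (SDP) approximately, which takes polynomial time. Suppose that the unit vectors miss the optimal value, and the equality $\|\sum_i v_i\|=2k$, by at most $10^{-4}$. Since $\omega^*\ge1$, the proof then loses at most $10^{-4}$ in the ratio. This is covered by the margin $1-\kappa/2>0.7073$.

**Remark 3.** The output never exceeds $\omega^*$. By Markov's inequality, it is therefore at least $(\rho(\varepsilon)-\delta)\omega^*$ with probability at least $\delta$, for $0<\delta<\rho(\varepsilon)$. The best of $\lceil\delta^{-1}\ln(1/\eta)\rceil$ independent runs reaches this value with probability at least $1-\eta$.

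## 5 The lower bounds of $\rho(\varepsilon)$

**Corollary 4.** *For $0\le\varepsilon<1$ we have $\rho(\varepsilon)\ge\max\{0.7(1-\varepsilon),\,7/12\}$.*

**Proof.** If $\varepsilon\le1/6$, then $\rho(\varepsilon)\ge0.707-0.7032\,\varepsilon\ge0.7(1-\varepsilon)\ge7/12$. If $\varepsilon\ge1/6$, then $\rho(\varepsilon)\ge(1+\varepsilon)/2\ge7/12\ge0.7(1-\varepsilon)$. $\square$

The guarantee that Zhou and Zhang derive from their Theorems 4 and 6 is

$$
\rho_0(\varepsilon)=\frac{\alpha\big(1-\sqrt{1-(1-\varepsilon^2)\beta}\big)}{\beta(1+\varepsilon)}=\frac{\alpha(1-\varepsilon)}{1+\sqrt{1-(1-\varepsilon^2)\beta}}.
$$

Here $\alpha$ and $\beta$ depend on $\varepsilon$ and on a perturbation parameter, whose best value they find to be $\theta=0.89$. Their formulas for $\alpha$ and $\beta$ are decreasing in $\varepsilon$, and at this $\theta$ they give $\alpha\le0.8356$ and $\beta\le0.9622$. Hence, for every $0\le\varepsilon<1$,

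$$
\rho_0(\varepsilon)\ \le\ \frac{0.8356}{1+\sqrt{0.0378}}\,(1-\varepsilon)\ <\ 0.7(1-\varepsilon)\ \le\ \rho(\varepsilon).
$$

So Theorem 3 implies their guarantee for every $k$, without the assumption that $r$ is large. Table 1 compares the two ratios.

Table 1

| $\varepsilon$ | 0.2 | 0.15 | 0.1 | 0.05 | 0.03 | 0.01 | 0.001 | 0 |
|---|---|---|---|---|---|---|---|---|
| $\rho_0(\varepsilon)$ | 0.521 | 0.569 | 0.616 | 0.661 | 0.677 | 0.692 | 0.699 | 0.699 |
| $\rho(\varepsilon)$, rounded down | 0.600 | 0.603 | 0.641 | 0.676 | 0.688 | 0.701 | 0.706 | 0.707 |

Table 2 of [3] prints ratios beginning with $0.96$ for $\varepsilon=0.01$ and $\varepsilon=0.001$. These are misprints, and we list the values given by the formula for $\rho_0$.

**Remark 4.** The conditional inequality in Theorem 4 of [3] is not needed above, but it too follows from Lemma 1, with Step 3 as the repair step. Take any sign vectors $z$ and $y$, and put $\tilde\omega=\omega(z,y)$. After negating both if necessary, $z$ has $t\ge r$ entries equal to $-1$. All $e_i$ vanish, so Lemma 1 reduces to $\omega\ge(r-k)\tilde\omega/t$. Suppose, as in that theorem, that

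$$
\frac{\tilde\omega}{\omega^*_{SDP}}+\sigma\,\frac{t(2r-t)}{r^2-k^2}\ \ge\ \alpha+\sigma\beta
$$

with $\alpha,\beta,\sigma\ge0$. The arithmetic–geometric mean inequality then gives

$$
\frac{\omega}{\omega^*}\ \ge\ \frac{\omega}{\omega^*_{SDP}}\ \ge\ \frac{(r-k)(\alpha+\sigma\beta)}{t}+\frac{\sigma(t-2r)}{r+k}\ \ge\ \frac{2\big(\sqrt{\sigma(\alpha+\sigma\beta)(r^2-k^2)}-r\sigma\big)}{r+k},
$$

which is the bound stated there.
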